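\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\qm}{QM}
\DeclareMathOperator{\Sa}{S}
\DeclareMathOperator{\Frac}{Frac}

\begin{document}

\begin{frontmatter}
\title{Computing Certificates of Optimal Degree in the Original Generators of an Archimedean Quadratic Module}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Effective versions of Putinar's Positivstellensatz start from a polynomial $N-\|X\|^2$ that is either added to the generators or supplied with a certificate. This paper bounds and computes that certificate for every Archimedean quadratic module with integer generators.

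Fix the number of variables, the number of generators and their degree, and let $\tau$ be the bit size of the input. One can decide in polynomial time whether the module is Archimedean and, if it is, compute a certificate of degree $O(\tau)$ for some $N-\|X\|^2$. A strictly positive polynomial whose extreme values have ratio $\kappa$ then receives an exact certificate of degree $O(\sqrt{\kappa}\,\tau^2)$ in the original generators, in time polynomial in $\tau$ and $\kappa$. Both degree bounds are optimal from three variables on.

The certificates are rational whenever the module is Archimedean over $\Q$. In the remaining cases a number field of bounded degree suffices, and every totally real number field is required by some example.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $K$ be a subfield of $\R$, let $X=(x_1,\dots,x_n)$, and let $G=\{g_1,\dots,g_s\}\subseteq K[X]$. A \emph{sum of squares} over $K$ is an expression $\sum_j c_jp_j^2$ with $c_j\in K_{\ge0}$ and $p_j\in K[X]$. The \emph{quadratic module} $\qm_K(G)$ consists of all
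\[
f=\sigma_0+\sigma_1g_1+\dots+\sigma_sg_s
\]
whose multipliers $\sigma_i$ are sums of squares over $K$. Such an identity, with its squares written out, is a \emph{certificate} of $f$. Its \emph{degree} is the largest degree of its $s+1$ terms. The module is \emph{Archimedean} if it contains an \emph{Archimedean polynomial} $N-\|X\|^2$. It then contains every polynomial of $K[X]$ that is strictly positive on
\[
\Sa(G)=\{x\in\R^n : g_1(x)\ge0,\dots,g_s(x)\ge0\}
\]
\citep{Putinar,Jacobi}.

\citet{SCMK} give an algorithm that computes certificates of such polynomials. Their certificates use only the original generators if $n=1$ or if some $\Sa(g_i)$ is bounded. In all other cases an Archimedean polynomial is adjoined as a new generator. They leave degree estimates and complexity analysis open.

{\bf Contributions}. We remove the extra generator in all cases and settle both questions when the number of variables, the number of generators and the degree are fixed. Throughout, constants in $O(\cdot)$ depend only on $n,d,s$, and time means bit operations. For $f>0$ on a compact set $\Sa(G)$, put $\kappa=\max_{\Sa(G)}f/\min_{\Sa(G)}f$, with $\kappa=1$ if the set is empty.

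\begin{theorem}\label{thm:main}
Fix $n,d,s$, and let $\K$ be $\Q$ or $\R$. There is an algorithm that does the following for every set $G\subseteq\Z[X]$ of $s$ polynomials of degree at most $d$ with coefficients of absolute value at most $2^\tau$, where $\tau\ge1$.
\begin{enumerate}
\item[(i)] In time $\tau^{O(1)}$ it decides whether $\qm_\K(G)$ is Archimedean and, if so, computes an Archimedean polynomial with a certificate of degree $O(\tau)$ in $\qm_\K(G)$. For $\K=\R$ and $n\le2$ the degree is $O(1)$.
\item[(ii)] Let $\qm_\K(G)$ be Archimedean, and let $f\in\Z[X]$ satisfy the same bounds and be strictly positive on $\Sa(G)$. In time $(2\tau\kappa)^{O(1)}$ the algorithm computes a certificate of $f$ in $\qm_\K(G)$ of degree $O(\sqrt\kappa\,\tau^2)$.
\end{enumerate}
For $\K=\R$ the output is exact and is defined over a real number field of degree $O(1)$.
\end{theorem}

For $n\ge3$, $s\ge3$ and $d\ge4$, both degree bounds are optimal. For (ii) this holds over the whole range from constant $\kappa$ to $\log\kappa$ of order $\tau$ (Theorem~\ref{thm:lower}). The field extension cannot be avoided either (Theorem~\ref{thm:field}). The proof also shows that being Archimedean over $\R$ is a semialgebraic condition on the coefficients of $G$.

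The algorithm uses a finite table that depends only on $n,d,s$. We prove that the table is computable, but we do not estimate its size, and we report no implementation.

Section~\ref{sec:plans} constructs one family of identities whose degree is logarithmic in a parameter. It then defines a \emph{plan}, which is a proof of the Archimedean property that calls these identities finitely many times. Section~\ref{sec:criterion} shows that over any ordered field there is either a plan or a geometric obstruction. This forces plans of bounded size. The algorithm is assembled in Section~\ref{sec:algorithm}, and the lower bounds are proved in Section~\ref{sec:lower}.

{\bf Related work}. Degree bounds for a fixed Archimedean module go back to \citet{NS} and \citet{BM}. The sharp order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ in the positivity margin $\varepsilon$ was announced, with formal proofs, by \citet{Blom} and proved by \citet{ZG}. Their constants depend on $G$ in an unspecified way, and Zhao and Gan take a certificate of an Archimedean polynomial as given. For fixed $G$ and $\tau=O(\log\kappa)$, part (ii) returns their order. What is new here is part (i), the optimal dependence on the generators in (ii), and the running time. Exact certificates are also computed by \citet{MS}, with added generators and with constants that depend on the set.

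Several of our steps have counterparts in \citet{ZG}. They remove products of generators by the rational approximation of \citet{Newman}, with the same orders of degree and size as in Lemma~\ref{lem:product}. They also use Chebyshev polynomials to pass between size and degree, as we do in Lemma~\ref{lem:cheb} and Theorem~\ref{thm:lower}(b). For lower bounds this use goes back to \citet{Stengle}.

\citet{JP} characterize Archimedean modules by valuations, building on the local-global principle of \citet{Brocker} and \citet{Prestel}. Section~\ref{sec:criterion} adapts their method of semiorderings and residue forms. From this characterization, \citet{Cabral} obtained a decision procedure over $\R$ for $n=2$, and \citet{Wagner} obtained one for all $n$ by means of local uniformization. We know of no degree bound attached to these procedures. Deriving uniform bounds from logical compactness is classical; see \citet[Chapter~8]{PD}. It cannot be applied to certificates directly, since their degree is not bounded in terms of $n,d,s$. This is the reason for introducing plans.

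\citet{Powers} asked whether a module with rational generators that is Archimedean over $\R$ is Archimedean over $\Q$. A counterexample built on $\sqrt2$ appears in \citet[problem ALG-3]{OPB}. Theorem~\ref{thm:field} extends its argument to all totally real number fields, and Theorem~\ref{thm:main} decides the question for each given $G$.

\section{Preliminaries}

\subsection{Quadratic modules}

Sums of squares and $\qm_K(G)$ make sense over any ordered field $K$, and we need this generality in Section~\ref{sec:criterion}. We write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

Let $A$ be a commutative $K$-algebra. A \emph{preordering} $T\subseteq A$ is a set that contains $K_{\ge0}$ and all squares and is closed under sums and products. A \emph{$T$-module} is a set $M$ with $1\in M$, $M+M\subseteq M$ and $TM\subseteq M$. It is \emph{proper} if $-1\notin M$. Quadratic modules are the case where $T$ consists of the sums of squares. The set $M\cap-M$ is an ideal, because $4p=(p+1)^2-(p-1)^2$. We use the identities
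\begin{gather}
2r(r\pm p)=(r\pm p)^2+(r^2-p^2),\label{eq:lin}\\
2r(r^2-p^2)=(r+p)^2(r-p)+(r-p)^2(r+p),\label{eq:sq}\\
p^{2k}-1=\bigl((p-1)^2+2(p-1)\bigr)\textstyle\sum_{i<k}p^{2i}.\label{eq:pow}
\end{gather}
Call $p$ \emph{bounded} in $M$ if $r\pm p\in M$ for some $r\in K_{>0}$. By \eqref{eq:lin} and \eqref{eq:sq}, this holds if and only if $r'-p^2\in M$ for some $r'\in K$. The bounded elements form a subspace closed under squaring, hence a subalgebra.

The next two lemmas are standard.

\begin{lemma}\label{lem:max}
Let $Q$ be a maximal proper $T$-module of $A$ and $\pp=Q\cap-Q$. Then $Q\cup-Q=A$, the ideal $\pp$ is prime, and for every $w\notin\pp$ there is $h\in A$ with $hw-1\in Q\setminus\pp$.
\end{lemma}

\begin{proof}
If $\pm a\notin Q$, then $-1=q_1+t_1a=q_2-t_2a$ with $q_i\in Q$ and $t_i\in T$. Thus $t_2(1+q_1)+t_1(1+q_2)=0$, so $t_1\in\pp$ and $-1\in Q$, which is false.

If $w\notin\pp$, the module $Q+Aw$ contains $-1$, so $hw-1\in Q$ for some $h$. Then $2hw-1\in 1+Q\subseteq Q\setminus\pp$. Finally, if $y_1-1$ and $y_2-1$ lie in $Q$, then so does $(y_1y_2)^2-1=y_2^2(y_1^2-1)+(y_2^2-1)$. Hence $y_1y_2\notin\pp$, and $\pp$ is prime.
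\end{proof}

\begin{lemma}\label{lem:dom}
If $N\ge1$, $\deg p\le2D$ and $L\ge N^D\|p\|_1$, then $L-p$ has an explicit certificate of degree at most $2D$ in $\qm_K(N-\|X\|^2)$.
\end{lemma}

\begin{proof}
The module contains each $N-x_j^2$. It contains $N^{|\beta|}-X^{2\beta}$ by induction, using
\[
N^{e+1}-x_j^2X^{2\beta}=N(N^e-X^{2\beta})+X^{2\beta}(N-x_j^2).
\]
Write each monomial of $p$ as $X^{\beta+\gamma}$ with $|\beta|,|\gamma|\le D$, and use
\[
2(N^D\pm X^{\beta+\gamma})=(X^\beta\pm X^\gamma)^2+(N^D-X^{2\beta})+(N^D-X^{2\gamma}).\qedhere
\]
\end{proof}

\subsection{Results from the literature}

Besides the theorem of Putinar and Jacobi recalled above, we use the following facts.

\begin{enumerate}
\item[(F1)] Let $F/K$ be a finitely generated field extension in characteristic zero, $\omega$ a nontrivial valuation of $F$ that is trivial on $K$, and $a_1,\dots,a_m\in F^\times$. There is a regular local ring $\OO$ with fraction field $F$, which is a localization of a finitely generated $K$-algebra and is dominated by the valuation ring of $\omega$, with the following property. For suitable regular parameters $t_1,\dots,t_r$, where $r\ge1$, each $a_i$ is a unit of $\OO$ times a Laurent monomial in the $t_j$. Indeed, take the centre of $\omega$ on a smooth projective model on which the divisors of the $a_i$ together have simple normal crossings \citep{Hironaka}.

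\item[(F2)] Let $F$ have transcendence degree at most one over a real closed field. Every quadratic module $P$ of $F$ with $P\cup-P=F$ and $P\cap-P=\{0\}$ is an ordering \citep[\S9]{Prestel}.

\item[(F3)] Fix the number of variables and the numbers and degrees of the polynomials involved. Then membership in an ideal and primality of an ideal are expressed, over all fields, by computable first-order formulas in the coefficients \citep{Hermann,DS,ST}.

\item[(F4)] Quantifier elimination for a fixed formula over $\R$ with integer parameters of bit size $\tau$ takes time $\tau^{O(1)}$ and gives polynomials of bit size $O(\tau)$. Real root isolation, and arithmetic and sign tests in real number fields of bounded degree, take polynomial time \citep{BPR}.

\item[(F5)] A univariate rational polynomial that is positive on $\R$ can be written as a sum of squares over $\Q$ in time polynomial in its degree and bit size \citep{MSS}.
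\end{enumerate}

\section{Refuting negative products in logarithmic degree}\label{sec:plans}

\subsection{The basic identity}

A quadratic module need not contain the product of two of its elements. We first measure the cost of refuting that two positive quantities have a negative product. Put
\[
U_\mu(p,q)=\mu pq-(p+q)^2 .
\]
For large $\mu$, the inequality $U_\mu(x,1)\ge0$ confines $x$ roughly to $[1/\mu,\mu]$. The proof below iterates a form of the classical Landen transformation. Each step multiplies $x$ by a weighted square and roughly halves $\log\mu$.

\begin{lemma}\label{lem:product}
Let $K\subseteq\R$, $k=2^J$ with $J\ge1$, and $\mu\in K$ with $1\le\mu\le2^k$. There are sums of squares $s_0,\dots,s_3\in K[x,y]$ of degree $O(k)$ and norm $2^{O(k^2)}$ with
\begin{equation}\label{eq:product}
-1=s_0+s_1U_\mu(x,1)+s_2U_\mu(y,1)-s_3xy .
\end{equation}
If $\mu$ is algebraic of bounded degree, they are computed in time polynomial in $k$ and the bit size of $\mu$.
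\end{lemma}

\begin{proof}
Let $M=\qm_K(U_\mu(x,1))$. It contains $x=(U_\mu(x,1)+(1+x)^2)/\mu$. Put $\lambda_j=2^{k/2^j}$ and $\mu_j=(\lambda_j+1)^2/\lambda_j\le4\lambda_j$. Define $p_0=x$, $q_0=1$ and
\[
p_j=4\lambda_jp_{j-1}q_{j-1},\qquad q_j=(p_{j-1}+q_{j-1})^2\qquad(1\le j\le J).
\]
By induction $p_jq_j$ is $x$ times a weighted square, so $p_jq_j\in M$.

We claim that $q_j-1$ and $U_{4\lambda_j}(p_j,q_j)$ lie in $M$. For $j=0$, use $U_{4\lambda_0}(x,1)=U_\mu(x,1)+(4\lambda_0-\mu)x$. For $j\ge1$, write $p,q$ for $p_{j-1},q_{j-1}$. Then
\begin{align*}
q_j-1&=p^2+2pq+(q-1)^2+2(q-1),\\
U_{\mu_j}(p_j,q_j)&=(p-q)^2\,U_{4\lambda_{j-1}}(p,q),\\
U_{4\lambda_j}(p_j,q_j)&=U_{\mu_j}(p_j,q_j)+(4\lambda_j-\mu_j)p_jq_j .
\end{align*}
The middle line is the identity $(\lambda+1)^2AB-(\lambda A+B)^2=(B-A)(\lambda^2A-B)$ with $\lambda=\lambda_j$, $A=4pq$ and $B=(p+q)^2$. This proves the claim. It also gives $U_{9/2}(p_J,q_J)\in M$, since $\lambda_J=2$.

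Now let $p,q$ denote $p_J,q_J$, and let $\tilde p,\tilde q$ be the same polynomials in $y$. Expanding shows that
\[
2pq\tilde p\tilde q=\bigl(p\tilde q+\tilde pq-\tfrac54q\tilde q\bigr)^2+\tilde q^2U_{9/2}(p,q)+q^2U_{9/2}(\tilde p,\tilde q)+\tfrac7{16}q^2\tilde q^2 .
\]
The left side is $xy$ times a weighted square. By \eqref{eq:pow}, the polynomial $q^2\tilde q^2-1=\tilde q^2(q^2-1)+(\tilde q^2-1)$ lies in $\qm_K(U_\mu(x,1),U_\mu(y,1))$. Solving for the constant $-7/16$ gives \eqref{eq:product}.

The recursion shows that $p_j,q_j$ have degree at most $2^j$ and norm $2^{O(2^jk)}$. Step $j$ combines a bounded number of earlier certificates, with weighted squares of degree $O(2^j)$ and norm $2^{O(2^jk)}$ as factors. Summing over $j\le J$ gives degree $O(k)$ and norm $2^{O(k^2)}$. The number of squares is $2^{O(J)}=k^{O(1)}$, and all numbers have polynomial bit size.
\end{proof}

\begin{definition}
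A \emph{trap} over an ordered field $K$ is a tuple
\[
\Gamma=\bigl(u,\ uU_\mu(a,w),\ uU_\mu(b,w),\ -uab,\ huw-1\bigr)
\]
with $u,a,b,w,h\in K[X]$ and $\mu\in K$, $\mu\ge1$.
\end{definition}

\begin{lemma}\label{lem:trap}
If $K\subseteq\R$ and $\Gamma$ is a trap, then $-1\in\qm_K(\Gamma)$. Let $k$ be as in Lemma~\ref{lem:product}. If $u,a,b,w,h$ have degree $O(1)$ and norm $2^{O(k)}$, then the multipliers have degree $O(k)$ and norm $2^{O(k^2)}$.
\end{lemma}

\begin{proof}
Homogenize \eqref{eq:product} to an even degree $2m=O(k)$, substitute $(a,b,w)$, and multiply by $u$. This gives $-uw^{2m}\in\qm_K(\Gamma)$. The module also contains $uw^{2m}$, so it contains every multiple of this polynomial, and in particular $-(huw)^{2m}$. By \eqref{eq:pow} it contains $(huw)^{2m}-1$. Add the two. Each operation respects the stated bounds.
\end{proof}

\subsection{Plans and Archimedean polynomials}

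\begin{definition}
A \emph{plan} for $G$ over an ordered field $K$ consists of $N\in K$ with $N\ge1$, traps $\Gamma_j=(\gamma_{j1},\dots,\gamma_{j5})$ for $1\le j\le l$, and an identity
\begin{equation}\label{eq:plan}
-1=\theta_0+\sum_{i=1}^s\theta_ig_i+\theta_{s+1}(\|X\|^2-N)+\sum_{j=1}^l r_j\Bigl(1+Y_{j0}+\sum_{i=1}^5Y_{ji}\gamma_{ji}\Bigr)
\end{equation}
in $K[X,Y]$. Here the $Y_{ji}$ are new variables, and $l=0$ is allowed. Each $\theta_i$ is given as a sum of terms $cp^2Y^\alpha$ with $c\in K_{\ge0}$ and $p\in K[X,Y]$. The \emph{size} of the plan is the maximum of $l$, the number of terms, and all degrees. Its \emph{coefficients} are all elements of $K$ that occur in these data.
\end{definition}

\begin{proposition}\label{prop:execute}
Let $K\subseteq\R$ and let $G$ have a plan over $K$. There are positive integers $N,L$ and a sum of squares $\sigma$ such that $\qm_K(G)$ contains
\begin{equation}\label{eq:three}
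\sigma\cdot(N-\|X\|^2)-1,\qquad L-\sigma,\qquad LN^2-\|X\|^2 .
\end{equation}
Suppose that $G$ is as in Theorem~\ref{thm:main}, that the plan has size $O(1)$, and that its coefficients are roots of a nonzero integer polynomial of degree $O(1)$ and bit size $O(\tau)$. Then the three certificates are computed in time $\tau^{O(1)}$. They have degree $O(\tau)$, and degree $O(1)$ if there are no traps. Moreover $N\le2^{O(\tau)}$, while $L$, $\|\sigma\|_1$ and the norms of the multipliers of the first certificate are $2^{O(\tau^2)}$.
\end{proposition}

\begin{proof}
Substitute for the $Y_{ji}$ the multipliers that Lemma~\ref{lem:trap} gives for $\Gamma_j$. The last sum in \eqref{eq:plan} vanishes, and every $\theta_i$ becomes a sum of squares. Let $\sigma$ be the image of $\theta_{s+1}$, and round $N$ up. This gives the first membership.

The other two follow by the argument of \citet{BW}. Write $M=\qm_K(G)$ and $t=\|X\|^2$. Choose $L$ for $p=\sigma$ by Lemma~\ref{lem:dom}. Since $\sigma\cdot(N-t)\in M$, multiplying that certificate by $\sigma$ gives $\sigma(L-\sigma)\in M$. Now use
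\begin{align*}
L(L-\sigma)&=(L-\sigma)^2+\sigma(L-\sigma),\\
LN^2-t&=t\bigl(\sigma(N-t)-1\bigr)+\sigma\bigl(t-\tfrac N2\bigr)^2+\tfrac{N^2}4(L-\sigma)+\tfrac34LN^2 .
\end{align*}

Under the quantitative assumptions, Cauchy's bound shows that all coefficients of the plan are at most $2^{O(\tau)}$ in absolute value. So we can take $k=O(\tau)$ in Lemma~\ref{lem:trap}. Substitution into polynomials of bounded degree preserves the orders of degree and of log-norm. Lemma~\ref{lem:dom} then gives $L\le N^{O(\tau)}2^{O(\tau^2)}=2^{O(\tau^2)}$. All computations involve polynomially many squares in a fixed number of variables, over a number field of bounded degree.
\end{proof}

\section{Extending the Jacobi--Prestel criterion}\label{sec:criterion}

In this section $K$ is an arbitrary ordered field, and $F$ is a finitely generated extension field of $K$.

\subsection{Obstructions}

A \emph{divisor} of $F$ is a finitely generated $K$-domain $A$ with fraction field $F$, together with a nonzero prime element $\pi\in A$. It defines a discrete valuation $v$. The residue field $\Frac(A/\pi A)$ has transcendence degree one less than $F$. Given a finite family $(a_i)$ in $F^\times$, take the residues of the elements $a_i\pi^{-v(a_i)}$ and sort them by the parity of $v(a_i)$. This gives two \emph{residue families}.

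\begin{definition}
We define \emph{blocked} families by induction on the transcendence degree. The empty family is always blocked. If $F/K$ is finite, a family is blocked when its members have the same sign in some ordering of $F$ extending that of $K$. Otherwise a family is blocked when both of its residue families at some divisor are blocked.

An \emph{obstruction} for $G$ consists of a prime ideal $\pp\subseteq K[X]$ and a divisor of $\Frac(K[X]/\pp)$ with two properties. First, $v(x_j)<0$ for some $j$. Second, the family formed by $1$ and the $g_i\notin\pp$ has both residue families blocked.
\end{definition}

\begin{lemma}\label{lem:sound}
If $G$ has an obstruction, then $N-\|X\|^2\notin\qm_K(G)$ for all $N\in K$.
\end{lemma}

\begin{proof}
Consider nonempty sums of terms $cy^2a_i$ with $c\in K_{>0}$ and $y\in F^\times$. We show by induction that such a sum is nonzero when $(a_i)$ is blocked. This is clear if $F/K$ is finite. Suppose that both residue families at $v$ are blocked. The terms of least value $e$ all have $v(a_i)\equiv e$ modulo $2$. After division by $\pi^e$, their residues form a sum of the same kind for one residue family, which is nonzero by induction. So the whole sum has value exactly $e$.

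Apply the last statement to an identity $N=\|X\|^2+\sigma_0+\sum\sigma_ig_i$, reduced modulo $\pp$. The right side has value at most $2v(x_j)<0$, and the left side does not.
\end{proof}

Let $\OO$ be a regular local ring with fraction field $F$ that is a localization of a finitely generated $K$-algebra. Let $E$ be its residue field and $t_1,\dots,t_r$ regular parameters. Suppose that $a_i=u_it^{\alpha_i}$ with $u_i\in\OO^\times$ and $\alpha_i\in\Z^r$. The \emph{parity classes} of $(a_i)$ are the families $(\bar u_i:\alpha_i\equiv\alpha \bmod 2)$ in $E$, for $\alpha\in\{0,1\}^r$.

\begin{lemma}\label{lem:chain}
If all parity classes are blocked, then $(a_i)$ is blocked. If moreover $r\ge1$, then both residue families at the divisor given by $t_1$ are blocked.
\end{lemma}

\begin{proof}
For $r=0$ there is nothing to prove. For $r\ge1$, the element $t_1$ is prime in $\OO$, hence in a suitable finitely generated algebra of which $\OO$ is a localization. The ring $\OO/(t_1)$ is regular with parameters $t_2,\dots,t_r$. The parity classes of the two residue families in this ring are the original parity classes. Apply induction on $r$.
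\end{proof}

\begin{example}
Take the classical non-Archimedean set $G=\{2x_1-1,\,2x_2-1,\,1-x_1x_2\}$. Let $\pp=0$, $t_i=1/x_i$ and $\OO=K[t_1,t_2]_{(t_1,t_2)}$. The exponents of $1,g_1,g_2,g_3$ are distinct modulo $2$. Each parity class therefore has one member and is blocked, and the divisor $t_1$ is an obstruction.
\end{example}

\subsection{Regular cones}

A \emph{cone} of $F$ is a subset $P$ that is closed under addition and under multiplication by sums of squares, with $P\cup-P=F$ and $P\cap-P=\{0\}$. Thus $P$ or $-P$ is a semiordering. We call $P$ \emph{regular} if there are no $u,a,b\in F$ and $\mu\in K$ with $\mu\ge1$ and
\begin{equation}\label{eq:irregular}
u,\quad uU_\mu(a,1),\quad uU_\mu(b,1),\quad -uab\ \in\ P\setminus\{0\}.
\end{equation}
A valuation $\omega$ with maximal ideal $\mm_\omega$ is \emph{compatible} with $P$ if it is trivial on $K$ and $(1+\mm_\omega)P\subseteq P$. Neither notion changes when $P$ is replaced by $-P$.

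\begin{lemma}\label{lem:valuation}
Let $P$ be a cone with $1\in P$, and let $B$ be its ring of bounded elements.
\begin{enumerate}
\item[(a)] If $B=F$ and $P$ is regular, then $P$ is an ordering.
\item[(b)] If $B\ne F$, then $P$ has a nontrivial compatible valuation.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a<b$ for $b-a\in P\setminus\{0\}$. Inverses of positive elements are positive. Moreover $0<a<b$ implies $1/b<1/a$, because
\[
\frac1a-\frac1b=\Bigl(a+\frac{a^2}{b-a}\Bigr)^{-1}.
\]

(a) For $a>0$, choose $r\in K_{>0}$ with $1/a<r$ and $(1+a)^2<r$. Then $a>1/r$, so $U_\mu(a,1)>0$ for all $\mu\ge r^2$. Given $a,b>0$, regularity with $u=1$ and a large $\mu$ therefore gives $ab>0$.

(b) If $a\notin B$, then $a^2>1$, so $a^{-2}<1$. Hence $B$ is a valuation ring, and by \eqref{eq:lin} each nonunit of $B$ is less than $1$. Since $B\supseteq K$ and $F/K$ has finite transcendence degree, $B$ has finite rank. Let $\omega$ be its coarsening of rank one. The elements of $\mm_\omega$ are nonunits of $B$.

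Let $u>0$ and $0\ne b\in\mm_\omega$. Choose $k$ with $2k\,\omega(b)>|\omega(u)|$. Then $ub^{2k}<1$ and $0<b^{2k}/u<1$. Inverting the second inequality and multiplying both by the square $b^{2k}$, we get
\[
ub^{4k}<b^{2k}<u .
\]
If $u(b^2-1)$ were in $P$, multiplication by $\sum_{i<2k}b^{2i}$ would contradict this. So $u(1-b^2)\in P$, and \eqref{eq:lin} gives $u(1+b)\in P$.
\end{proof}

\begin{lemma}\label{lem:residue}
Let the family $(a_i)$ lie in a cone $P$, let $\omega$ be a nontrivial compatible valuation, and let $\OO$ be as in {\rm(F1)}. Then each parity class lies in a cone of the residue field $E$. This cone is regular if $P$ is.
\end{lemma}

\begin{proof}
For $\alpha\in\{0,1\}^r$ put
\[
P_\alpha=\{0\}\cup\{\bar y:\ y\in\OO^\times,\ t^\alpha y\in P\}.
\]
Two units with the same residue differ by a factor in $1+\mm_\omega$, so the condition does not depend on the lift $y$. It follows that $P_\alpha$ is a cone of $E$. It contains the parity class of $\alpha$.

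Suppose that $\bar u,\bar a,\bar b,\mu$ satisfy \eqref{eq:irregular} for $P_\alpha$, and choose lifts $u,a,b\in\OO$. The four lifted expressions are units. So $t^\alpha u,a,b,\mu$ satisfy \eqref{eq:irregular} for $P$.
\end{proof}

\begin{lemma}\label{lem:blocked}
A finite family of nonzero elements of a regular cone $P$ is blocked. If $K$ is real closed and $F/K$ has transcendence degree at most one, regularity is not needed.
\end{lemma}

\begin{proof}
Suppose first that $P$ or $-P$ is an ordering. By (F2), this covers the second statement. Choose a smooth finitely generated $K$-domain $A$ with fraction field $F$ in which the $a_i$ are units. By Tarski's transfer principle, there is a $K$-homomorphism from $A$ to the real closure of $K$ that preserves the signs of the $a_i$. Localize at its kernel. There is only one nonempty parity class, and it is blocked. Lemma~\ref{lem:chain} applies.

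Otherwise Lemma~\ref{lem:valuation} gives a nontrivial compatible valuation. By Lemma~\ref{lem:residue}, the parity classes lie in regular cones of a field of smaller transcendence degree. They are blocked by induction, and Lemma~\ref{lem:chain} applies again.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Over every ordered field $K$, each finite set $G\subseteq K[X]$ has a plan or an obstruction. If $K$ is real closed and $n\le2$, it has a plan without traps or an obstruction.
\end{theorem}

\begin{proof}
Assume that there is no plan. We construct a regular cone of a function field and then read off an obstruction.

\textit{Step 1.} For every trap $\Gamma=(\gamma_1,\dots,\gamma_5)$, adjoin to $K[X]$ variables $Y_{\Gamma0},\dots,Y_{\Gamma5}$ with the relation $1+Y_{\Gamma0}+\sum_iY_{\Gamma i}\gamma_i=0$. Let $T$ be the preordering generated by these variables. Consider the $T$-module generated by $G$ and all $\|X\|^2-N$ with $N\in K$.

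This module is proper. Indeed, a representation of $-1$ involves finitely many traps and finitely many $N$, and replacing each $N$ by a common larger value turns it into a plan. Enlarge the module to a maximal proper $T$-module, and let $P_0$ be its preimage in $K[X]$. Then $P_0$ is a proper quadratic module containing $G$ and all $\|X\|^2-N$. Lemma~\ref{lem:max} gives $P_0\cup-P_0=K[X]$. Because of the relations, no trap has all five entries in $P_0$.

\textit{Step 2.} Enlarge $P_0$ to a maximal proper quadratic module $P_1$ of $K[X]$, with prime ideal $\pp=P_1\cap-P_1$. If $a\in P_1\setminus P_0$, then $-a\in P_0\subseteq P_1$. Therefore
\begin{equation}\label{eq:inside}
P_1\setminus\pp\subseteq P_0 .
\end{equation}
Let $A=K[X]/\pp$ and $F=\Frac A$. The set $P=\{a/w: aw\in P_1,\ w\notin\pp\}$ is a cone of $F$ containing $1$, and its preimage in $K[X]$ is $P_1$.

We claim that $P$ is regular. Otherwise, clear denominators in \eqref{eq:irregular} by squares. This gives $u,a,b,w\in K[X]$ with $w\notin\pp$ such that $u$, $uU_\mu(a,w)$, $uU_\mu(b,w)$ and $-uab$ lie in $P_1\setminus\pp$. Lemma~\ref{lem:max} gives $h$ with $huw-1\in P_1\setminus\pp$. By \eqref{eq:inside}, $P_0$ contains a trap, contrary to Step 1.

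\textit{Step 3.} The element $\|X\|^2$ is not bounded in $P$. So Lemma~\ref{lem:valuation}(b) gives a nontrivial compatible valuation $\omega$. We claim that $\omega(x_j)<0$ for some $j$. If not, $\omega\ge0$ on $A$. As $\omega$ is nontrivial, some nonzero $y\in A$ lies in $\mm_\omega$. Lemma~\ref{lem:max} gives $h\in A$ with $hy-1\in P$, while compatibility gives $1-2hy\in P$. Together these give $-1\in P$, which is false.

Apply (F1) to $x_j$ and to the family formed by $1$ and the $g_i\notin\pp$. By Lemmas~\ref{lem:residue} and~\ref{lem:blocked}, the parity classes of this family are blocked. All parameters have positive value under $\omega$, so one of them, say $t_1$, occurs in $x_j$ with a negative exponent. By Lemma~\ref{lem:chain}, the ideal $\pp$ and the divisor $t_1$ form an obstruction.

For the last statement, run the proof without adjoining any variables. Then $P$ need not be regular. But the residue field in Step 3 has transcendence degree at most one, so Lemma~\ref{lem:blocked} still applies.
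\end{proof}

\subsection{A finite table of plans}

Let $c$ be the vector of coefficients of $G$, and let $C$ be a matching vector of variables.

\begin{theorem}\label{thm:table}
From $n,d,s$ one can compute an integer $\Delta$ and polynomials $\Phi_1,\dots,\Phi_q\in\Z[C,Z]$ with the following property. For every subfield $K\subseteq\R$ and every set $G\subseteq K[X]$ of $s$ polynomials of degree at most $d$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\qm_K(G)$ is Archimedean.
\item[(b)] For some $j$ with $\Phi_j(c,Z)\ne0$, there is a plan over $K$ of size at most $\Delta$ whose coefficients are roots of $\Phi_j(c,Z)$.
\end{enumerate}
For $K=\R$ and $n\le2$, the plan can be taken without traps.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:execute} shows that (b) implies (a), for any choice of the table.

\textit{Step 1: encoding obstructions.} An obstruction, with the witnesses for its blocked families, is a finite tree of data. Present each algebra as a polynomial ring modulo an ideal. Present each identification of two fraction fields by mutually inverse tuples of fractions. Record each value and residue by an equation $a=\pi^ey/y'$ with $y,y'\notin(\pi)$. The conditions on these data are of three kinds:
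\begin{itemize}
\item certain ideals are prime;
\item certain polynomials do or do not belong to certain ideals (at a leaf, this includes a monic polynomial in each variable);
\item at a leaf, the ideal has a zero in the real closure of $K$ at which certain polynomials have prescribed signs.
\end{itemize}
By (F3) and quantifier elimination, the existence of an obstruction with an encoding of a given size is a computable first-order formula in $c$, valid over all ordered fields.

The three kinds of conditions persist from a subfield $K_0$ to $K$ if $K_0$ is algebraically closed in $K$. For primality, this holds because $K/K_0$ is then a regular extension. For the other two kinds it holds for every extension of ordered fields.

\textit{Step 2: compactness.} For given $\Delta$ and $\Phi\in\Z[C,Z]$, consider the statement that $\Phi(c,Z)\ne0$ and that some plan of size at most $\Delta$ has all its coefficients among the roots of $\Phi(c,Z)$. This is also a computable first-order formula in $c$. Together with the formulas of Step 1, we obtain a computable countable list.

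Let $K$ be any ordered field and $c$ any coefficient vector over $K$. Let $K_0$ be the algebraic closure of $\Q(c)$ in $K$, and apply Theorem~\ref{thm:dichotomy} over $K_0$. An obstruction over $K_0$ gives one over $K$, by Step 1. The coefficients of a plan over $K_0$ are algebraic over $\Q(c)$, so they are roots of one nonzero polynomial $\Phi(c,Z)$. Hence $(K,c)$ satisfies some formula of the list.

By the compactness and completeness theorems, a finite disjunction of these formulas is provable from the axioms of ordered fields. One finds it by enumerating proofs. Let $\Delta$ be the largest plan size in this disjunction, and let $\Phi_1,\dots,\Phi_q$ be the polynomials that occur in it. If (a) holds, Lemma~\ref{lem:sound} excludes every obstruction, so (b) holds.

For $n\le2$, repeat Step 2 with real closed fields and plans without traps. The field $K_0$ is then real closed as well. Merge the two tables.
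\end{proof}

In particular, the vectors $c$ for which $\qm_\R(G)$ is Archimedean form a semialgebraic set defined over $\Q$.

\section{Computing certificates in the original generators}\label{sec:algorithm}

\subsection{Removing a sum-of-squares factor}

\begin{lemma}\label{lem:cheb}
Let $K\subseteq\R$, let $z\in K[X]$ have degree at most $d$, and let $\psi$ be a sum of squares. Let $\Lambda\ge1$ and $0<\eta\le1$ be rational. Suppose that $\psi\cdot(1-z^2)-1$ and $\Lambda-\psi$ have certificates of degree at most $D$ in $\qm_K(G)$. Then $1+2\eta+z$ has a certificate of degree
\[
D+O\bigl(\eta^{-1/2}\log(4\Lambda/\eta)\bigr).
\]
Over a number field of bounded degree, it is computed in time polynomial in this bound and the size of the data.
\end{lemma}

\begin{proof}
Let $r$ be the least even integer with $r-1\ge\eta^{-1/2}\log_2(4\Lambda/\eta)$. Let $T$ and $V$ be the Chebyshev polynomials of the first and second kind of degrees $r$ and $r-1$, so that $1-T^2=(1-\zeta^2)V^2$. Then
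\[
\Lambda-V(z)^2=V(z)^2\bigl(\psi(1-z^2)-1\bigr)+\psi\,T(z)^2+(\Lambda-\psi)\in\qm_K(G).
\]

We claim that
\[
R(\zeta)=1+3\eta+4\eta^2-\zeta^2+\eta V(\zeta)^2/\Lambda
\]
is positive on $\R$. This is clear for $|\zeta|\le1+\eta$. From $V(\cosh\vartheta)=\sinh(r\vartheta)/\sinh\vartheta\ge e^{(r-1)\vartheta}$ we get
\[
V(1+\eta)\ge(1+\sqrt\eta)^{r-1}\ge2^{(r-1)\sqrt\eta}\ge4\Lambda/\eta .
\]
So $\eta V^2/\Lambda\ge\zeta^2$ at $\zeta=1+\eta$. The polynomial $V$ is odd and has all its zeros in $(-1,1)$. Hence $V^2/\zeta^2$ is even and nondecreasing on $[1,\infty)$, which proves the claim.

Write $R$ as a sum of squares by (F5). Then
\[
(1+2\eta)^2-z^2=R(z)+\frac{\eta}{\Lambda}\bigl(\Lambda-V(z)^2\bigr),
\]
and \eqref{eq:lin} completes the certificate.
\end{proof}

\subsection{Algorithm for the certificate problem}

\begin{algorithm}[ht]
\caption{Certificates in the original generators}\label{alg:main}
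\KwIn{$G$ and $f$ as in Theorem~\ref{thm:main}, and the table of Theorem~\ref{thm:table} for $(n,d,s)$ and for $(n+1,2d,s+1)$}
\KwOut{Certificates of an Archimedean polynomial and of $f$, or ``not Archimedean''}
Search for a plan for $G$ over $\K$ as in Theorem~\ref{thm:table}(b)\;
\lIf{there is none}{\Return ``not Archimedean''}
Compute $\sigma,N,L$ and the certificates of \eqref{eq:three}\;
Enclose $f(\Sa(G))$ in $(a,b)$ and put $z:=(2f-a-b)/(b-a)$\;
From a plan for $G\cup\{z^2-1\}$ in $n+1$ variables, compute $\sigma'$ with $\sigma'\cdot(1-z^2)-1\in\qm_\K(G)$\;
Apply Lemma~\ref{lem:cheb} with $\psi:=N\sigma\sigma'$ and $\eta:=a/(b-a)$\;
\Return the certificates of $LN^2-\|X\|^2$ and $f=\frac{b-a}{2}(1+2\eta+z)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We go through Algorithm~\ref{alg:main}, writing $M=\qm_\K(G)$.

(i) The polynomials $\Phi_j(c,Z)$ have degree $O(1)$ and bit size $O(\tau)$. By (F4), the roots in $\K$ of the nonzero ones are found in polynomial time. They generate a field of degree $O(1)$. There are $O(1)$ ways to fill a plan of size at most $\Delta$ with these roots, and each is checked by expanding \eqref{eq:plan} and testing signs. By Theorem~\ref{thm:table}, this decides whether $M$ is Archimedean. Proposition~\ref{prop:execute} gives the certificate and its degree.

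(ii) If $\Sa(G)$ is empty, take $a=1$ and $b=2$. Otherwise let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $\Sa(G)$. By (F4), they lie between $2^{-O(\tau)}$ and $2^{O(\tau)}$, and we can compute powers of two $a\in[f_-/2,f_-)$ and $b\in(f_+,2f_+]$. Then $1/(4\kappa)\le\eta\le1$, $\log\kappa=O(\tau)$, and $1-z^2>0$ on $\Sa(G)$.

By the theorem of Putinar and Jacobi, $1-z^2-\varepsilon\in M$ for a small rational $\varepsilon>0$. So the module generated by $G$ and $z^2-1$ contains $-1$. In particular it is Archimedean in $\K[X,x_{n+1}]$. After clearing denominators, $z^2-1$ has bit size $O(\tau)$. Part (i) and Proposition~\ref{prop:execute} therefore give an identity
\[
\sigma''\cdot(N''-\|X\|^2-x_{n+1}^2)-1=\sigma_0+\sum_i\sigma_ig_i+\sigma'\cdot(z^2-1).
\]
Put $x_{n+1}=N''$. Since $N''\ge1$, the first term becomes the negative of a sum of squares. Hence $\sigma'\cdot(1-z^2)-1\in M$, with degree $O(\tau)$ and $\|\sigma'\|_1\le2^{O(\tau^2)}$.

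Lemma~\ref{lem:dom} gives an integer $L'\le2^{O(\tau^2)}$ with $L'-\sigma'\in\qm_\K(N-\|X\|^2)$. Multiplying by $\sigma$ gives $\sigma(L'-\sigma')\in M$. With $\psi=N\sigma\sigma'$ and $\Lambda=NLL'$, we have
\begin{align*}
\psi(1-z^2)-1&=N\sigma\bigl(\sigma'(1-z^2)-1\bigr)+\bigl(\sigma(N-\|X\|^2)-1\bigr)+\sigma\|X\|^2,\\
\Lambda-\psi&=N\sigma(L'-\sigma')+NL'(L-\sigma).
\end{align*}
These give certificates of degree $O(\tau)$, and $\log(4\Lambda/\eta)=O(\tau^2)$. Lemma~\ref{lem:cheb} now gives a certificate of $1+2\eta+z=2f/(b-a)$ of degree $O(\sqrt\kappa\,\tau^2)$ in the stated time. All coefficients lie in the field generated by the two plans, which is contained in $\K$ and has degree $O(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The degree of certificates}

For $n\ge3$ and an integer $H\ge1$, let $G_H$ consist of
\[
g_1=x_1-x_1^2-\sum_{j\ge4}x_j^2,\qquad g_2=x_2-x_2^2,\qquad g_3=(x_3-x_3^2)(1+Hx_1x_2).
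\]
For $n=3$, the set $\Sa(G_H)$ is the unit cube for every $H$.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ be an integer and $H=2^{42m}$. The module $\qm_\Q(G_H)$ is Archimedean, and the following hold for certificates in $\qm_\R(G_H)$.
\begin{enumerate}
\item[(a)] Every certificate of every Archimedean polynomial has degree at least $m/8-1$.
\item[(b)] Let $8\le\nu\le2^m$ and $f=1+\nu x_3$, so that $\kappa=1+\nu$. If $m\ge m_0$, every certificate of $f$ has degree at least $c_0\sqrt\nu\,m^2$. Here $c_0,m_0>0$ are absolute constants.
\end{enumerate}
\end{theorem}

The idea is that $1$, $x$, $y$ and $xy$ have different exponents modulo $2$. So in the identity below, no single monomial can dominate on a large region.

\begin{lemma}\label{lem:grid}
Let $m\ge1$, $0<\rho\le1$ and $H\rho^2\ge2^{40m}$. Suppose that
\begin{equation}\label{eq:zero}
\sigma_0+\sigma_1(x-x^2)+\sigma_2(y-y^2)-\sigma_3(xy+1/H)=0,
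\end{equation}
where the $\sigma_i$ are sums of squares of degree at most $D$ and $\sigma_0(0,0)\ge1$. Write $\sigma_i=|p_i|^2$, where $p_i=\sum_\alpha p_{i\alpha}x^{\alpha_1}y^{\alpha_2}$ has vector coefficients. Let $e_0,\dots,e_3$ be $(0,0),(1,0),(0,1),(1,1)$, and put
\[
c_{2\alpha+e_i}=|p_{i\alpha}|^2,\qquad W(x,y)=\max_\beta c_\beta x^{\beta_1}y^{\beta_2}.
\]
Then there is an integer $\ell\ge m/8$ with $D\ge\ell-1$ and $W(\rho,\rho)\ge2^{10\ell(\ell-1)}$.
\end{lemma}

\begin{proof}
On the positive quadrant, $W\ge c_{(0,0)}\ge1$, and $W$ is nondecreasing in each variable. Label each grid point $(2^{-20i}\rho,2^{-20j}\rho)$, $0\le i,j\le m$, by the lexicographically first $\beta$ that attains the maximum there.

We claim that no cell has the same label $\beta^*$ at its four corners. Suppose that one does, and write its corners as $(2^{\pm10}x,2^{\pm10}y)$. Put $W_*=c_{\beta^*}x^{\beta^*_1}y^{\beta^*_2}>0$. Comparing $\beta$ with $\beta^*$ at the corner whose signs are those of $\beta-\beta^*$ gives
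\[
c_\beta x^{\beta_1}y^{\beta_2}\le2^{-10|\beta-\beta^*|_1}W_* .
\]
Therefore
\[
\sum_{\beta\ne\beta^*}\bigl(c_\beta x^{\beta_1}y^{\beta_2}\bigr)^{1/2}\le\Bigl(\bigl(\tfrac{33}{31}\bigr)^2-1\Bigr)W_*^{1/2}<\tfrac17W_*^{1/2}.
\]
We have $x,y\le1/2$ and $xy\ge1/H$. So the factors of $\sigma_0,\dots,\sigma_3$ in \eqref{eq:zero} have absolute values between $1/2$ and $2$ times $1,x,y,xy$ respectively. By the triangle inequality, the term containing $\beta^*$ has absolute value at least $\frac12(\frac67)^2W_*$. The other three together have absolute value at most $2(\frac17)^2W_*$. This contradicts \eqref{eq:zero}.

Thus the label changes along at least $m^2/2$ edges. One of the $2(m+1)$ grid lines has $\ell\ge m/8$ changes. Say it is horizontal, and traverse it with $x$ increasing. Then $\beta_1$ is nondecreasing. It increases at each change, because two monomials with the same $\beta_1$ have a constant ratio on the line. Since $0\le\beta_1\le D+1$, we get $\ell\le D+1$. The edge of the $j$th change starts with $\beta_1\ge j-1$, so $W$ grows along it by a factor of at least $2^{20(j-1)}$. Multiplying these factors gives the second bound.
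\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\qm_\Q(G_H)$. Completing squares in $g_1$ and $g_2$ shows that all variables other than $x_3$ are bounded in $M$. The polynomials $\frac12+Hx_1x_2$ and $1+H-Hx_1x_2$ are positive on the unit square. So they lie in the Archimedean module $\qm_\Q(x_1-x_1^2,x_2-x_2^2)$ of $\Q[x_1,x_2]$, which is contained in $M$. With $q=(x_3-\frac12)^2$,
\[
\tfrac{H+2}4-\tfrac q2=g_3+q\bigl(\tfrac12+Hx_1x_2\bigr)+\tfrac14(1+H-Hx_1x_2)\in M .
\]
Hence $M$ is Archimedean. For the lower bounds, set $x_j=0$ for $j\ge4$.

(a) In a certificate of $N-\|X\|^2$ of degree $D$, substitute for $x_3$ a number $t\ge2$ with $t^2\ge N+1$. Add $t^2-N+x_1^2+x_2^2$ to $\sigma_0$, and multiply $\sigma_3$ by $H(t^2-t)$. The result has the form \eqref{eq:zero}. Apply Lemma~\ref{lem:grid} with $\rho=1$.

(b) Let $f=\sigma_0+\sum\sigma_ig_i$ have degree $D$, with $\sigma_i=|p_i|^2$. Put $\rho=2/\nu\le1/4$, so that $H\rho^2\ge2^{40m}$. On $[\rho,1-\rho]^3$ we have $g_i\ge1/\nu$ and $f\le2\nu$, hence $|p_i|^2\le2\nu^2$.

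By Bernstein's inequality, a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^D$ at $\zeta\in\mathbb C$. The affine map from $[\rho,1-\rho]$ onto $[-1,1]$ sends the disc of radius $\rho$ about $0$ to within $8\rho$ of $-1$. Apply the inequality in each variable to the inner products of $p_i$ with unit vectors. This gives $|p_i|^2\le2\nu^2e^{C_1D\sqrt\rho}$ on the complex polydisc of radius $\rho$, with an absolute constant $C_1$.

Now put $x_3=-\rho$, so that $f=-1$. Add $1$ to $\sigma_0$, and multiply $\sigma_3$ by $H\rho(1+\rho)\le H$. The result has the form \eqref{eq:zero}. Lemma~\ref{lem:grid} and Cauchy's estimates give
\[
2^{10\ell(\ell-1)}\le W(\rho,\rho)\le3H\nu^2e^{C_1D\sqrt\rho},\qquad \ell\ge m/8 .
\]
Since $3H\nu^2\le2^{44m+2}$, the claim follows for large $m$.
\end{proof}

\subsection{The field of coefficients}

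The negative half of the next proof plays two real embeddings against the parity of the degree, as in the example of \citet{OPB}.

\begin{theorem}\label{thm:field}
Let $E\subseteq\R$ be a totally real number field of degree $\delta\ge2$. There is a set $G\subseteq\Z[x,y]$ of three polynomials of degree at most $2\delta+2$ such that, for every subfield $K\subseteq\R$, the module $\qm_K(G)$ is Archimedean if and only if $E\subseteq K$. If $E\not\subseteq K$, then $2-x$ is strictly positive on $\Sa(G)$ but has no certificate over $K$.
\end{theorem}

\begin{proof}
The image of $E$ under its $\delta$ embeddings is dense in $\R^\delta$. So there is an algebraic integer $\alpha\in E$ that is positive, and negative under every other embedding. It generates $E$. Let $\chi\in\Z[y]$ be its minimal polynomial, and put
\[
g_1=y-(1+x^2)\chi(y)^2,\qquad g_2=x,\qquad g_3=y(1-x).
\]
On $\Sa(G)$ we have $y>0$, since $\chi(0)\ne0$. Hence $0\le x\le1$ there. Write $M=\qm_K(G)$.

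Suppose that $\alpha\in K$. The module $M$ contains $y$, $y-\chi^2$ and $y-x^2\chi^2$. For large $N$, the polynomial $N-y^2-(y-\chi^2)$ is a sum of squares by (F5). So $y$ is bounded, and therefore $x\chi$ is bounded. Write $\chi=(y-\alpha)\chi_1$. The roots of $\chi_1\in K[y]$ are negative, so its coefficients are positive, and $\chi_1^2-\chi_1(0)^2\in\qm_K(y)\subseteq M$. Multiplying by $x^2(y-\alpha)^2$ shows that $x(y-\alpha)$ is bounded. Finally,
\[
\alpha x=y-x(y-\alpha)-g_3
\]
and $x\in M$, so $x$ is bounded. Thus $M$ is Archimedean.

Suppose that $\alpha\notin K$. Then there is a $K$-embedding $\iota:K(\alpha)\to\R$ with $\iota(\alpha)<0$. At $y=\alpha$, an element of $M$ becomes $A+B\in K(\alpha)[x]$, where
\[
A=\sigma_0+\alpha\sigma_1,\qquad B=x\sigma_2+\alpha(1-x)\sigma_3 .
\]
Each nonzero $\sigma_i$ has even degree, and its leading coefficient is positive both as a real number and under $\iota$. Hence $A$ is zero or has even degree and a positive leading coefficient. Likewise, $B$ is zero or has odd degree and a leading coefficient that is positive under $\iota$. So $A+B$ never has leading coefficient $-1$. This excludes both $N-x^2-y^2$ and $2-x$.
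\end{proof}

\section{Future work}

Three problems remain open here. (1) The table of Theorem~\ref{thm:table} comes from a compactness argument, and an explicit bound on its size in terms of $n,d,s$ would make all our constants explicit. (2) A practical implementation would need a direct search for traps, guided by the behaviour of the generators at infinity. (3) For $n=2$ we do not know whether the constant degree in Theorem~\ref{thm:main}(i) also holds over $\Q$.

\end{document}
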